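# How Accurate Must an Expert Be for a Good Empirical Test to Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert announces a probability measure on infinite binary sequences and is then tested against the data. The known tests that an uninformed expert cannot manipulate are designed for an informed expert who is exactly right. This paper asks how much error such a test can forgive. For a general class of norms on forecast errors, it gives a necessary and sufficient condition for some nonmanipulable Borel test to pass, with high probability, every expert whose errors are sufficiently small. The condition is that errors with a bounded sum of squares do not become negligible when they occur late. An allowance for cumulative squared error is compatible with such a test if and only if it is bounded. The impossibility covers all Borel tests, including those that use counterfactual forecasts and infinite data. In contrast, for each $\eta<1/2$, a nonmanipulable test passes with high probability every expert whose forecasts stay within $\eta$ of the truth.

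## 1. Introduction

Alice consults an expert who claims to understand a stochastic process. He gives her a theory, that is, a probability measure on infinite sequences of 0's and 1's, and she compares it with the data. She wants a knowledgeable expert to pass. She also wants to deny an ignorant expert, who knows her test and may choose his theory at random, any assurance of passing. No real expert knows the odds exactly, so Alice must forgive some error. How much can she forgive?

Much of the literature finds that her task is impossible even if the informed expert is exactly right. Foster and Vohra (1998) show that calibration can be achieved without knowledge. Lehrer (2001), Sandroni (2003) and Olszewski and Sandroni (2008) extend this finding to broad classes of tests. Shmaya (2008) extends it to all Borel tests that use only the forecasts made along the observed sequence. Dekel and Feinberg (2006) propose to use the entire theory instead.

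Sandroni (2004) argued that the entire theory does not help. A minimax argument delays rejection for any given number of periods (see Olszewski and Sandroni (2009a)), and a limit of the delaying strategies was to avoid rejection forever. This last step, (4.1) in that paper, fails because the limit need only be finitely additive. Indeed, Olszewski and Sandroni (2009b) construct a test that passes the truth, rejects in finite time, and cannot be manipulated.

Here is a simplified form of their idea. Let $\sigma$ be the date of the first 1. Given a theory $P$, find the least $m\ge0$ with $P\{m<\sigma<\infty\}\le\varepsilon$, and reject if $m<\sigma<\infty$. However the expert randomizes, a sufficiently late first 1 is nearly certain to reject him. But this test is fragile. Suppose that the expert says that 1 will never occur, while its true probability in period $t$, until it first occurs, is $\gamma/t$. His errors are as small as one likes, and he is rejected with probability one.

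This paper identifies the errors that a good test can forgive. Suppose first that Alice must pass every expert whose squared forecast errors through each period $t$ sum to at most $f(t)$. A good Borel test exists if and only if $f$ is bounded. If $f$ grows to infinity, however slowly, the conclusion of Sandroni (2004) is restored, up to an arbitrarily small loss of probability. For cumulative absolute error, the critical order of growth is $\sqrt t$. Proposition 1 gives the criterion for a general error norm.

Other large errors can be forgiven. One nonmanipulable test passes every expert whose forecasts are always within 0.49 of the truth. Another, which uses infinite data, passes every expert whose errors tend to zero. No good Borel test passes every expert whose average error tends to zero.

The impossibility theorems cited above restrict what the test may use or when it must decide. Al-Najjar et al. (2010) and Pomatto (2021) obtain positive results by restricting the permissible theories. Here all theories and all Borel tests are allowed, and the answer depends on the accuracy demanded of an informed expert. Pomatto, Al-Najjar and Sandroni (2014) also connect testing with learning, but they study exactly reported, finitely additive beliefs.

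Section 2 states the results and explains the arguments informally. Section 3 concludes, and Section 4 contains the proofs.

## 2. Model and Results

Let $\Omega=\{0,1\}^\infty$. For a path $w=(w_1,w_2,\dots)$, let $w^t$ be its first $t$ outcomes. A finite history $h$ has length $|h|$ and cylinder $C(h)$. The set $\Delta(\Omega)$ of theories is compact and metrizable in the weak topology. Write $P(h)$ for $P(C(h))$.

The forecast of $P$ for period $t$ is $p_t=P(w^{t-1}1)/P(w^{t-1})$, or $1/2$ if the denominator is zero. If the data are generated by $Q$, with forecasts $q_t$, the expert's *errors* are
$$e_t=|p_t-q_t|,\qquad e=(e_1,e_2,\dots).$$

**Definition 1.** A *test* is a Borel function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$, where 0 means rejection. It *rejects in finite time* if $\{w:T(w,P)=0\}$ is a union of cylinders for every $P$.

**Definition 2.** Let $E$ be a Borel set of error sequences. A test *tolerates $E$ with probability $1-\varepsilon$* if, for all $P,Q\in\Delta(\Omega)$,
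$$Q\{w: e\in E\text{ and }T(w,P)=0\}\le\varepsilon .$$

The usual requirement, that the truth not be rejected, concerns only $P=Q$. A *strategy* for an uninformed expert is a Borel probability measure $\zeta$ on $\Delta(\Omega)$.

**Definition 3.** A test *can be manipulated with probability $1-\varepsilon$* if some strategy satisfies $\zeta\{P:T(w,P)=1\}\ge1-\varepsilon$ for every $w$. It is *nonmanipulable* if, for every strategy, $\zeta\{P:T(w,P)=0\}=1$ for all $w$ outside a first category set.

**Definition 4.** A test is *good for $E$* if, for some $\varepsilon\ge0$ and $\delta>0$, it tolerates $E$ with probability $1-\varepsilon$ and cannot be manipulated with probability $1-\varepsilon-\delta$.

Thus a good test need only give the informed expert some positive advantage. The negative results rule out even this. The positive results give nonmanipulable tests with arbitrarily small $\varepsilon$.

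**Definition 5.** An *error norm* is a function of the form
$$\|e\|=\sup_{a\in\mathcal W}\sum_t a_te_t\in[0,\infty],$$
where $\mathcal W$ is a nonempty family of sequences of nonnegative numbers. Its *late sensitivity* is
$$\theta=\lim_{N\to\infty}\theta_N,\qquad\theta_N=\sup_{a\in\mathcal W}\Big(\sum_{t>N}a_t^2\Big)^{1/2}.$$

This class includes all weighted $\ell^r$ norms, $1\le r\le\infty$, and is closed under suprema. By Cauchy–Schwarz, $\theta_N$ is the supremum of $\|e\|$ over errors that occur after period $N$ and have $\sum_te_t^2\le1$.

**Proposition 1.** *Fix an error norm with late sensitivity $\theta$.*

*(a) Suppose $\theta=0$. For all $c>0$, $\varepsilon\in[0,1)$ and $\delta>0$, every test that tolerates $\{\|e\|\le c\}$ with probability $1-\varepsilon$ can be manipulated with probability $1-\varepsilon-\delta$.*

*(b) Suppose $\theta>0$. For all $0<c<\theta/100$ and $\varepsilon>0$, some nonmanipulable test rejects in finite time and tolerates $\{\|e\|\le c\}$ with probability $1-\varepsilon$.*

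*Hence, a good test for $\{\|e\|\le c\}$ exists for some $c>0$ if and only if $\theta>0$.*

For uniform errors the best constant can be found, and a bounded number of gross mistakes can be forgiven as well.

**Proposition 2.** *For all $\eta\in[0,1/2)$, $d\ge0$ and $\varepsilon>0$, some nonmanipulable test rejects in finite time and tolerates $\{\sum_t(e_t-\eta)^+\le d\}$ with probability $1-\varepsilon$.*

The bound $1/2$ is sharp. The fair coin theory is within $1/2$ of every process, including every deterministic one. So a test that tolerates $\{\sup_t e_t\le 1/2\}$ with positive probability never rejects it.

**Corollary 1.** *Let $f$ be positive and nondecreasing, and let $a_t\ge0$.*

*(i) A good test for $\{\sum_{s\le t}e_s^2\le f(t)\text{ for all }t\}$ exists if and only if $f$ is bounded.*

*(ii) A good test for $\{\sum_ta_te_t\le1\}$ exists if and only if $\sum_ta_t^2=\infty$.*

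*(iii) A good test for $\{\sum_{s\le t}e_s\le f(t)\text{ for all }t\}$ exists if $\liminf f(t)/\sqrt t<1/100$. None exists if $f(t)/\sqrt t\to\infty$.*

A theory *weakly merges* with $Q$ if $e_t\to0$, $Q$-almost surely (Kalai and Lehrer (1994)). It *almost weakly merges* if $t^{-1}\sum_{s\le t}e_s\to0$, $Q$-almost surely (Lehrer and Smorodinsky (1996)). These two notions of learning lie on opposite sides of the boundary.

**Corollary 2.** *(i) Some nonmanipulable test, using infinite data, tolerates $\{\limsup e_t<1/2\}$ with probability one. In particular, it almost surely passes every theory that weakly merges with the truth.*

*(ii) Suppose that a test passes $P$ with $Q$-probability at least $1-\varepsilon$ whenever $P$ almost weakly merges with $Q$. Then it can be manipulated with probability $1-\varepsilon-\delta$ for every $\delta>0$.*

The last result concerns the speed at which evidence against an ignorant expert can accumulate. A *rate* is a nondecreasing, unbounded function $\lambda:\{0,1,\dots\}\to(1,\infty)$.

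**Proposition 3.** *Let a Borel map assign a rival theory $\hat P$ to each theory $P$. For every rate $\lambda$ and every $\varepsilon>0$, there is a strategy such that, for every $w$,*
$$\zeta\{P:\hat P(w^t)\le\lambda(t)P(w^t)/\varepsilon\text{ for all }t\}\ge1-\varepsilon .$$

Olszewski and Sandroni (2009b) construct a nonmanipulable test that requires such a likelihood ratio to stay bounded. By Proposition 3, an ignorant expert can keep the ratio below any prescribed growing bound of this form.

The main new step in the negative results is a compactness lemma. Say that $P$ *$\lambda$-dominates* $Q$ if
$$Q(h)\le\lambda(|h|)P(h)\quad\text{for every }h.$$
This is the dominance with decreasing coefficients of Ryabko and Hutter (2006). The lemma says that every Borel function of the theory is continuous on a compact set that contains, for every $Q$, a theory that $\lambda$-dominates $Q$. If $\theta=0$ and $\lambda$ grows slowly enough, dominating theories are accurate enough that Alice must pass them. The expert can therefore confine himself to this compact set, and there Sandroni's (2004) limit argument is valid.

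The positive results use a change of regime. The data follow a measure $\mu$ and switch to $\nu$ at some late date. Say that a theory raises an *alarm* when its forecasts move substantially toward $\nu$. If it raises infinitely many false alarms under $\mu$, Alice rejects it by betting against them. If it raises finitely many, she can read from the theory a date after which false alarms are very unlikely. After that date, she can afford a more sensitive detector than the expert's, one that usually goes off well before he reacts to the switch. In the interval his forecasts are wrong by more than she has agreed to forgive, and she bets against them.

## 3. Conclusion

Whether an informed expert can be distinguished from an uninformed one depends on what counts as informed. Persistent errors below a fixed level under one half can be forgiven. An unbounded allowance for cumulative squared error cannot be granted by any good Borel test, whatever use it makes of the theory and the data.

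When $0<\theta<\infty$, Proposition 1 does not determine the largest tolerable $c$. That number is not a function of $\theta$ alone: the uniform and Euclidean norms both have $\theta=1$, and their thresholds are $1/2$ and $\infty$. In particular, the cumulative absolute allowance $c\sqrt t$ remains open for large $c$. As elsewhere in this literature, nonmanipulability is a worst-case property and gives no deadline for rejection.

## 4. Proofs

The following standard facts are used.

**(F1)** Every nonempty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$ (Kechris (1995), Theorem 13.7). Given $n_1,n_2,\dots$, put $Z_k=\{z\in\mathbb N^{\mathbb N}:z_i\le n_i\text{ for }i\le k\}$ and $Z=\bigcap_kZ_k$. Then $Z$ is compact. By diagonalization, every sequence $z^k\in Z_k$ has a subsequence converging to a point of $Z$.

**(F2)** (Ville) A nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$.

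**(F3)** (Hoeffding) A mean-zero variable $X$ with values in an interval of length $a$ satisfies $\mathbb E\exp(sX)\le\exp(s^2a^2/8)$.

**(F4)** (Lévy) If events $S_j$ are adapted to a filtration $\mathcal G_j$, then $\sum_j\Pr(S_{j+1}\mid\mathcal G_j)<\infty$ almost surely on the event that finitely many $S_j$ occur.

### 4.1. Manipulation

Lemmas 1 and 3 pass from Borel sets to compact sets by the scheme of Choquet's capacitability theorem (see Kechris (1995), Section 30). Lemma 3 also adapts Frostman's lemma and the increasing sets lemma for net measures (see Rogers (1970)), so that the covers depend measurably on the theory.

**Lemma 1.** *Let $\lambda$ be a rate and $\Gamma$ a Borel map from $\Delta(\Omega)$ to a Polish space. There is a compact $K\subset\Delta(\Omega)$ such that the restriction of $\Gamma$ to $K$ is continuous and every $Q$ is $\lambda$-dominated by some $P\in K$.*

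**Proof.** For a positive function $\rho$, call a set of theories *$\rho$-large* if every $Q$ is $\rho$-dominated by one of its members.

*Claim. If $X_1\subset X_2\subset\cdots$ have a $\rho$-large union and $\beta$ is a rate, then some $X_i$ is $\rho\beta$-large.*

Otherwise, choose $Q_i$ that no member of $X_i$ $\rho\beta$-dominates. Let $Q_\infty$ be a limit point of this sequence, and let $\bar P$ be the fair coin theory. Choose $\gamma\in(0,1)$ with $(1-\gamma)\beta(0)\ge1$, and $r_j$ with $\beta(r_j)\ge2^{j+1}/\gamma$. Since $\bar P(h)>0$ for all $h$, there are $i_1<i_2<\cdots$ with
$$Q_{i_j}(h)\le Q_\infty(h)+\tfrac\gamma2\bar P(h)\quad\text{whenever }|h|<r_j .$$
Put
$$Q=(1-\gamma)Q_\infty+\tfrac\gamma2\bar P+\tfrac\gamma2\sum_{j\ge1}2^{-j}Q_{i_j}.$$
If $|h|<r_j$, then $Q_{i_j}(h)\le Q(h)/(1-\gamma)$. If $|h|\ge r_j$, then $Q_{i_j}(h)\le2^{j+1}Q(h)/\gamma$. So $Q$ $\beta$-dominates every $Q_{i_j}$. Some $P$ in the union $\rho$-dominates $Q$, and $P\in X_{i_j}$ for large $j$. This contradicts the choice of $Q_{i_j}$ and proves the claim.

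Let $\varphi$ map $\mathbb N^{\mathbb N}$ continuously onto the graph of $\Gamma$, and let $\pi(z)$ be the first coordinate of $\varphi(z)$. The set $\Delta(\Omega)$ is 1-large. Apply the claim successively with $\beta=\lambda^{2^{-k}}$, $k=1,2,\dots$. This gives $n_1,n_2,\dots$ such that each $\pi(Z_k)$ is $\lambda^{1-2^{-k}}$-large, and hence $\lambda$-large.

Let $K=\pi(Z)$. Domination of a given $Q$ is a closed condition, so $K$ is $\lambda$-large by (F1). The restriction of $\Gamma$ to $K$ has the compact graph $\varphi(Z)$, and is therefore continuous. ∎

A *stopping rule* is a Borel map $\tau:\Omega\times\Delta(\Omega)\to\{0,1,\dots,\infty\}$ such that each $\tau(\cdot,P)$ is a stopping time. Given a rate $\lambda$, its *cost* at $P$ is
$$\kappa_P(\tau)=\sum_{t<\infty}\lambda(t)\,P\{w:\tau(w,P)=t\}.$$
The cost is Borel in $P$. The minimum and maximum of two numbers are the same two numbers, so
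$$\kappa_P(\tau\wedge\tau')+\kappa_P(\tau\vee\tau')=\kappa_P(\tau)+\kappa_P(\tau').\tag{4.1}$$

**Lemma 2.** *If $\kappa_P(\tau)\le\alpha$ for all $P$, then some strategy satisfies $\zeta\{P:\tau(w,P)<\infty\}\le\alpha$ for all $w$.*

**Proof.** Let $\Gamma(P)$ be the indicator of the set of histories at which $\tau(\cdot,P)$ stops, viewed as a point in a countable product of copies of $\{0,1\}$. Take $K$ from Lemma 1. Let $D(h)$ be the set of $P\in K$ for which $\tau(\cdot,P)$ stops at or before $h$. Each $D(h)$ is open and closed in $K$.

Fix $r$. Consider the zero-sum game in which Nature chooses $h\in\{0,1\}^r$, the expert chooses $P\in K$, and he loses if $P\in D(h)$. He has finitely many distinct payoff vectors. Extend any mixed strategy of Nature to a theory $Q$. A theory $P\in K$ that $\lambda$-dominates $Q$ loses with probability at most $\kappa_P(\tau)\le\alpha$. By the finite minimax theorem, some $\zeta_r$ on $K$ satisfies $\zeta_r(D(h))\le\alpha$ whenever $|h|=r$, and hence whenever $|h|\le r$.

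Since $K$ is compact, a subsequence of $(\zeta_r)$ converges weakly to a probability measure $\zeta$. Since $D(h)$ is open and closed, $\zeta(D(h))\le\alpha$ for every $h$. Finally, $D(w^t)$ increases to $\{P\in K:\tau(w,P)<\infty\}$. ∎

For $A\subset\Omega\times\Delta(\Omega)$, write $A_P=\{w:(w,P)\in A\}$.

**Lemma 3.** *Let $A$ be Borel, and let $\alpha<\alpha'<1$. Suppose that $Q(A_P)\le\alpha$ whenever $P$ $\lambda$-dominates $Q$. Then some stopping rule is finite on $A$ and has cost at most $\alpha'$ at every $P$.*

**Proof.** For any $B\subset\Omega\times\Delta(\Omega)$, put
$$\Phi(B)=\inf\{\sup_P\kappa_P(\tau):\tau\text{ is a stopping rule finite on }B\}.$$
This is monotone in $B$ and at most $\lambda(0)$. Fix $\bar\alpha\in(\alpha,\alpha')$. It suffices to show that $\Phi(A)\le\bar\alpha$.

*Step 1. If $B_n\uparrow B$, then $\Phi(B)=\sup_n\Phi(B_n)$.*

Let $b>\sup_n\Phi(B_n)$ and $\gamma>0$. For each $n$, choose a rule finite on $B_n$ with cost at most $b$ everywhere. Let $\mathcal L$ be the countable family that these rules generate under $\wedge$ and $\vee$, and enumerate it. Put
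$$b_n(P)=\inf\{\kappa_P(\tau):\tau\in\mathcal L\text{ is finite on }B_n\}\le b.$$
At each $P$, let $\tau_n$ agree with the first member of $\mathcal L$ that is finite on $B_n$ and costs at most $b_n(P)+\gamma2^{-n}$ at $P$. This defines a Borel stopping rule, finite on $B_n$.

Let $\rho_n=\tau_1\wedge\dots\wedge\tau_n$. At any fixed $P$, the rule $\rho_{n-1}\vee\tau_n$ agrees with a member of $\mathcal L$ that is finite on $B_{n-1}$. So it costs at least $b_{n-1}(P)$. By (4.1),
$$\kappa_P(\rho_n)-b_n(P)\le\kappa_P(\rho_{n-1})-b_{n-1}(P)+\gamma2^{-n}.$$
Hence $\kappa_P(\rho_n)\le b+\gamma$ for all $n$. At each point, the decreasing sequence $\rho_n$ is eventually constant. Its limit is a stopping rule, is finite on $B$, and by Fatou's lemma costs at most $b+\gamma$.

*Step 2. Every compact $F\subset A$ has an open neighborhood $O$ with $\Phi(O)\le\bar\alpha$.*

Fix $P$ and put $u(h)=\lambda(|h|)P(h)$. For $|h|\le r$, let $v_r(h)=0$ if $C(h)$ misses $F_P$. Otherwise let
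$$v_r(h)=\begin{cases}u(h)&\text{if }|h|=r,\\ \min\{u(h),\,v_r(h0)+v_r(h1)\}&\text{if }|h|<r.\end{cases}$$
Stop at the first $h$ whose cylinder meets $F_P$ and for which $v_r(h)=u(h)$. This stopping time takes values in $\{0,\dots,r,\infty\}$, is finite on $F_P$, and costs $v_r(\emptyset)$ at $P$.

Suppose that $v_r(\emptyset)\ge\bar\alpha$ for every $r$. Split a mass $\bar\alpha$ down the tree, giving each $h$ at most $v_r(h)$. Place the mass of each history of length $r$ on a point of $F_P$ that extends it. A weak limit point, as $r\to\infty$, is a measure $m$ on $F_P$ with mass $\bar\alpha$ and with $m(h)\le u(h)$ for all $h$.

Now construct a theory $Q$ with $m(h)\le Q(h)\le u(h)$ for all $h$, starting from $Q(\emptyset)=1$. At each step $Q(h)$ can be split as required, because
$$m(h0)+m(h1)\le Q(h)\le u(h)\le u(h0)+u(h1).$$
Then $P$ $\lambda$-dominates $Q$ and $Q(A_P)\ge\bar\alpha$, a contradiction.

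So one of the stopping times above, call it $\tau^P$, costs less than $\bar\alpha$ at $P$. Its cost is continuous in the theory, $\{\tau^P=\infty\}$ is closed, and $F$ is compact. Hence $P$ has a closed neighborhood such that, for each $P'$ in it, $\tau^P$ is finite on $F_{P'}$ and costs less than $\bar\alpha$ at $P'$.

Finitely many such neighborhoods $V_i$, with stopping times $\tau^i$, cover $\Delta(\Omega)$. Let $O$ be the complement of $\bigcup_i\{\tau^i=\infty\}\times V_i$. It is open and contains $F$. The rule that uses $\tau^i$ for the first $i$ with $P\in V_i$ shows that $\Phi(O)\le\bar\alpha$.

*Step 3.* Suppose that $\Phi(A)>\bar\alpha$, and write $A=\varphi(\mathbb N^{\mathbb N})$ with $\varphi$ continuous. By Step 1, there are $n_1,n_2,\dots$ with $\Phi(\varphi(Z_k))>\bar\alpha$ for all $k$. Apply Step 2 to $F=\varphi(Z)$. By (F1), $\varphi(Z_k)\subset O$ for some $k$, a contradiction. ∎

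**Proof of Proposition 1(a).** Let $T$ tolerate $\{\|e\|\le c\}$ with probability $1-\varepsilon$, and take any $\gamma>0$ with $\varepsilon+3\gamma<1$. Since $\theta=0$, there are periods $t_1<t_2<\cdots$ with
$$\sum_{j\ge1}\theta_{t_j}\sqrt{j+2\log(1/\gamma)}\le c.\tag{4.2}$$
Let $\lambda(t)=1+\gamma$ for $t\le t_1$, and $\lambda(t)=\exp(j)$ for $t_j<t\le t_{j+1}$. Suppose that $P$ $\lambda$-dominates $Q$.

The errors are bounded by the standard Hellinger argument (see, e.g., Vovk (2007)). For $p,q\in[0,1]$,
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le\exp(-(p-q)^2/2).$$
Hence $\sqrt{P(w^t)/Q(w^t)}\,\exp(\frac12\sum_{s\le t}e_s^2)$ is a $Q$-supermartingale starting at 1. By (F2) and domination, with $Q$-probability at least $1-\gamma$,
$$\sum_{s\le t}e_s^2\le\log\lambda(t)+2\log(1/\gamma)\quad\text{for all }t.$$
On this event, apply Cauchy–Schwarz on each interval $(t_j,t_{j+1}]$. By (4.2), $\sum_{t>t_1}a_te_t\le c$ for every $a\in\mathcal W$.

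Let $Q'$ be generated by the forecasts of $P$ through period $t_1$ and by those of $Q$ afterward. Domination at $t_1$ gives $Q\le(1+\gamma)Q'$. The errors $e'$ of $P$ relative to $Q'$ are, $Q$-almost surely, zero through period $t_1$ and equal to $e_t$ afterward. Therefore
$$Q\{T(\cdot,P)=0\}\le Q\{\|e'\|>c\}+(1+\gamma)\,Q'\{\|e'\|\le c,\ T(\cdot,P)=0\}\le\varepsilon+2\gamma.$$

By Lemma 3, some stopping rule is finite on $\{T=0\}$ and costs at most $\varepsilon+3\gamma$. By Lemma 2, $T$ can be manipulated with probability $1-\varepsilon-3\gamma$. ∎

**Proof of Proposition 3.** Stop at the first $t$ with $\hat P(w^t)>\lambda(t)P(w^t)/\varepsilon$. The stopping histories have disjoint cylinders, so the cost is at most $\varepsilon\hat P(\Omega)=\varepsilon$. Apply Lemma 2. ∎

### 4.2. Construction of the tests

Partition the periods into consecutive finite blocks $B_1,B_2,\dots$. Fix weights $a_t\ge0$ with $\sum_{t\in B_k}a_t^2=1$ for every $k$, and prices $m_t\in[0,1]$. Given a theory $P$, the gains in block $k$ from betting on 0 and on 1 are
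$$X_k=\sum_{t\in B_k}a_t1_{\{p_t>m_t\}}(m_t-w_t),\qquad Y_k=\sum_{t\in B_k}a_t1_{\{p_t\le m_t\}}(w_t-m_t).$$

Let $\mathcal F_k$ consist of the events determined before block $k$. Given probabilities $\mu_k,\nu_k$ on the outcomes of block $k$, let $\mu,\nu$ be their products. Conditional probabilities given $\mathcal F_k$ are defined at every history by drawing the remaining blocks from the corresponding product.

**Lemma 4.** *Suppose that each $\mu_k$ has full support, and that there are constants $\eta\ge0$, $g>0$ and $M$ with the following properties.*

*(A) For each $k$, $\nu_k\le M\mu_k$, and some event $I_k$ in block $k$ has $\nu_k(I_k)-\mu_k(I_k)\ge g$.*

*(B) For every theory, every $k$ and every history before block $k$,*
$$\max\{\mathbb E_\mu[X_k\mid\mathcal F_k],\ \mathbb E_\nu[Y_k\mid\mathcal F_k]\}\ge\eta+2g,$$
*and $\mathbb E_\mu[X_k^2\mid\mathcal F_k]$ and $\mathbb E_\nu[Y_k^2\mid\mathcal F_k]$ are at most 1.*

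*Then, for all $d\ge0$ and $\varepsilon>0$, some nonmanipulable test rejects in finite time and tolerates, with probability $1-\varepsilon$, the set*
$$E=\Big\{e:\sum_k\Big(\sum_{t\in B_k}a_te_t-\eta\Big)^+\le d\Big\}.$$

**Proof.** *Step 1. Bets against an accurate expert rarely succeed.*

Let $G_k=X_k$ for all $k$, or $G_k=Y_k$ for all $k$. In either case $G_k=\sum_{t\in B_k}b_t(w_t-m_t)$, where $b_t$ is known before period $t$, $|b_t|\le a_t$ and $b_t(p_t-m_t)\le0$. Thus, for any $Q$,
$$b_t(w_t-m_t)\le b_t(w_t-q_t)+a_te_t.$$
Let $\xi_k\in\{0,1\}$ be $\mathcal F_k$-measurable. If $e\in E$, then
$$\sum_{k\le j}\xi_k(G_k-\eta-g)\le d+H_j,\qquad H_j=\sum_{k\le j}\xi_k\Big(\sum_{t\in B_k}b_t(w_t-q_t)-g\Big).$$
By (F3) with $s=8g$, $\exp(8gH_j)$ is a $Q$-supermartingale. By (F2),
$$Q\Big\{e\in E\text{ and }\sum_{k\le j}\xi_k(G_k-\eta-g)\ge R\text{ for some }j\Big\}\le\exp(-8g(R-d)).\tag{4.3}$$

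The test will have components $i=0,1,2,\dots$ and will reject when any component does. Choose thresholds $R_i>d$ that make the right side of (4.3) at most $\varepsilon2^{-i-1}$.

*Step 2. Component 0 punishes false alarms.*

Fix $P$. An *alarm* in block $k$ is the event
$$A_k=\{\mathbb E_\mu[X_k\mid\mathcal F_k]\ge\eta+2g\}\in\mathcal F_k.$$
Component 0 rejects when $\sum_{k\le j}1_{A_k}(X_k-\eta-g)$ reaches $R_0$.

Divide the centered gain $X_k-\mathbb E_\mu[X_k\mid\mathcal F_k]$ at the $n$th alarm by $n$. The partial sums form an $L^2$-bounded $\mu$-martingale. By Kronecker's lemma, the average centered gain tends to zero when there are infinitely many alarms. Each alarm contributes at least $g$ in conditional expectation. So component 0 rejects $\mu$-almost every path with infinitely many alarms.

A *signal* in block $k$ is the event
$$S_k=A_k\cup\Big\{\sum_{j<k}(1_{I_j}-\mu_j(I_j))\ge gk/2\Big\}\in\mathcal F_k.$$
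Let $F$ be the event that there are finitely many signals. By (A) and the strong law of large numbers:

- component 0 rejects $\mu$-almost every path outside $F$;
- if the data follow $\nu$ from some block on, there are almost surely infinitely many signals.

*Step 3. The other components anticipate the next signal.*

Index by $i\ge1$ all pairs $(h,\delta)$, where $h$ ends at a block boundary and $\delta\in\{1/6,1/7,\dots\}$. Fix one pair. Write $R=R_i$ and $\mu^h=\mu(\cdot\mid C(h))$. Choose an integer $L$ with $Lg>R$ and $L/(Lg-R)^2\le\delta$. Put
$$z_k=\nu(S_{k+L}\mid\mathcal F_k),\qquad y_k=\nu(S_k\cup\dots\cup S_{k+L-1}\mid\mathcal F_k).$$

For $1\le l\le L$, apply (F4) along each residue class modulo $l$. This gives $\sum_k\mu(S_{k+l}\mid\mathcal F_k)<\infty$, $\mu$-almost surely on $F$. The same is trivially true for $l=0$. By (A), $\nu(S_{k+l}\mid\mathcal F_k)\le M^l\mu(S_{k+l}\mid\mathcal F_k)$. Hence
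$$\sum_kz_k<\infty\quad\text{and}\quad y_k\to0,\qquad\mu\text{-almost surely on }F.\tag{4.4}$$
So there is a first block $k_0=k_0(P)$ after $h$ such that
$$\mu^h\Big(F\cap\Big\{\sum_{k\ge k_0}z_k>\delta\Big\}\Big)\le\delta.\tag{4.5}$$

Let $\sigma$ be the first $k\ge k_0$ with $z_{k_0}+\dots+z_k>\delta$. Component $i$ rejects if
$$\sigma<\infty\quad\text{and}\quad\sum_{k=\sigma}^{\sigma+L-1}(Y_k-\eta-g)\ge R.$$
The indicator $\xi_k$ of $\{\sigma\le k<\sigma+L\}$ is $\mathcal F_k$-measurable, so (4.3) applies. The combined test $T$ therefore tolerates $E$ with probability $1-\varepsilon$. It rejects in finite time. It is Borel because it is built from the forecasts by countable operations and integration against fixed measures.

*Step 4. Every theory is likely to fail after a late switch.*

Keep $P$ and $(h,\delta)$ fixed. Let $Q_N$ follow $\mu^h$ before block $N$ and $\nu$ from block $N$ on. Consider two events in $\mathcal F_N$: that component 0 has already rejected, and
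$$J_N=\{\sigma\ge N,\ y_N\le\delta\}.$$
By Step 2 and (4.4), $\mu^h$-almost every path outside the event in (4.5) belongs to their union for all large $N$. So the lower limit of the $Q_N$-probability of this union is at least $1-\delta$.

Let $N>k_0$, and condition on a history before block $N$ that lies in $J_N$. A signal occurs in blocks $N,\dots,N+L-1$ with probability at most $\delta$. Since $\{k<\sigma\}\in\mathcal F_k$, the probability that $S_{k+L}$ occurs for some $k$ with $N\le k<\sigma$ is at most
$$\mathbb E\sum_{k\ge N}1_{\{k<\sigma\}}z_k\le\delta.$$
Thus, with probability at least $1-2\delta$, there is no signal in any block $k$ with $N\le k<\sigma+L$.

On this event $\sigma$ is almost surely finite, because signals occur infinitely often. Moreover, the $L$ betting blocks have no alarm. By (B), each has $\mathbb E_\nu[Y_k\mid\mathcal F_k]\ge\eta+2g$. Rejection can then fail only if
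$$\sum_k\xi_k\big(Y_k-\mathbb E_\nu[Y_k\mid\mathcal F_k]\big)<R-Lg.$$
The left side has second moment at most $L$, so this has probability at most $\delta$ by Chebyshev's inequality. It follows that
$$\liminf_NQ_N\{T(\cdot,P)=0\}\ge1-4\delta\quad\text{for every }P.\tag{4.6}$$

*Step 5. The test is nonmanipulable.*

Fix a strategy and put $\psi(w)=\zeta\{P:T(w,P)=0\}$. The measures $Q_N$ do not depend on $P$. By (4.6), Fubini's theorem and Fatou's lemma, $\liminf_N\int\psi\,dQ_N\ge1-4\delta$. Hence $\psi>1-5\delta$ somewhere in $C(h)$.

Rejection sets are open, so $\psi$ is lower semicontinuous, again by Fatou's lemma. Since $(h,\delta)$ was arbitrary, each set $\{\psi>1-1/n\}$ is open and dense. Their intersection is $\{\psi=1\}$. ∎

**Proof of Proposition 2.** Take single-period blocks, $a_t=1$, $m_t=1/2$ and $g=(1/2-\eta)/3$. Let outcome 1 have probability $g$ under $\mu_k$ and probability one under $\nu_k$. Then (A) holds with $M=1/g$ and $I_k=\{w_k=1\}$.

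If $p_k>1/2$, the conditional $\mu$-mean of $X_k$ is $1/2-g=\eta+2g$. Otherwise the conditional $\nu$-mean of $Y_k$ is $1/2$. Both gains are bounded by $1/2$ in absolute value. So (B) holds and Lemma 4 applies. ∎

**Proof of Proposition 1(b).** Every $\theta_N$ exceeds $100c$. So one can choose successive finite blocks $B_k$ and sequences $a^k\in\mathcal W$ with
$$r_k=\Big(\sum_{t\in B_k}(a_t^k)^2\Big)^{1/2}\ge100c.$$
Put $a_t=a^k_t/r_k$ on $B_k$. Then $\|e\|\le c$ implies $\sum_{t\in B_k}a_te_t\le1/100$ for all $k$. It suffices to verify the hypotheses of Lemma 4 with $\eta=1/100$ and $g=1/1800$, so that $\eta+2g=1/90$.

Take $m_t=1/2+a_t/10$, and let $\mu_k$ be uniform. Fix a theory and a history before block $k$, and let $\mathbb E$ denote expectation under $\mu_k$. With sums over $B_k$, put
$$U=\sum a_t(2w_t-1),\qquad W=\sum a_t1_{\{p_t>m_t\}}(2w_t-1),\qquad V=\sum a_t^21_{\{p_t>m_t\}}.$$
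Then $\mathbb EU^2=1$ and $\mathbb EU^4\le3$, so Hölder's inequality gives $\mathbb E|U|\ge1/\sqrt3$.

Let $\nu_k$ have density $1+\operatorname{sgn}U$ with respect to $\mu_k$. This is a probability by symmetry, and it does not depend on the theory. By Cauchy–Schwarz, $\mu_k\{U\ne0\}\ge1/3$. So $I_k=\{U>0\}$ satisfies $\nu_k(I_k)-\mu_k(I_k)=\mu_k(I_k)\ge1/6$, and (A) holds with $M=2$.

Let $v=\mathbb EV$. Orthogonality of martingale differences gives $\mathbb EW=0$, $\mathbb EW^2=v$ and $\mathbb E(U-W)^2=1-v$. Also,
$$X_k=\frac V{10}-\frac W2,\qquad Y_k=\frac{U-W}2-\frac{1-V}{10}.$$
Both have second moment at most $0.36$ under $\mu_k$, and hence at most $0.72$ under $\nu_k$.

If $v\ge1/9$, then $\mathbb EX_k=v/10\ge1/90$. If $v<1/9$, the $\nu_k$-mean of $Y_k$ is at least
$$\tfrac12\mathbb E[(U-W)\operatorname{sgn}U]-\tfrac1{10}\ \ge\ \tfrac12\Big(\tfrac1{\sqrt3}-\tfrac13\Big)-\tfrac1{10}\ >\ \tfrac1{90}.$$
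So (B) holds. ∎

### 4.3. The corollaries

**Proof of Corollary 1.** (i) The error norm $\sup_t(\sum_{s\le t}e_s^2/f(t))^{1/2}$ has $\theta=\lim_t f(t)^{-1/2}$. If $f$ is unbounded, apply Proposition 1(a). If $f$ is bounded, use $(x-1/4)^+\le x^2$ and Proposition 2 with $\eta=1/4$ and $d=\sup f$.

(ii) The norm $\sum_ta_te_t$ has $\theta=0$ if $\sum_ta_t^2<\infty$, and $\theta=\infty$ otherwise. Apply Proposition 1 with $c=1$.

(iii) The norm $\sup_t\sum_{s\le t}e_s/f(t)$ has $\theta_N=\sup_{t>N}\sqrt{t-N}/f(t)$. Hence $\theta=\limsup_t\sqrt t/f(t)$. Apply Proposition 1 with $c=1$. ∎

**Proof of Corollary 2.** (i) Take $\eta_j\uparrow1/2$ and $E_j=\{\sum_t(e_t-\eta_j)^+\le j\}$. These sets increase, and their union contains $\{\limsup e_t<1/2\}$. By Proposition 2, some nonmanipulable $T_j$ tolerates $E_j$ with probability $1-1/j$. Let $T$ reject when every $T_j$ rejects. Then $T$ is nonmanipulable. Moreover, $Q\{e\in E_j,\ T(\cdot,P)=0\}\le1/l$ for every $l\ge j$, so this probability is zero.

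(ii) The norm $\|e\|=\sup_tt^{-3/4}\sum_{s\le t}e_s$ has $\theta=0$. Given $P$ and $Q$, let $Q'$ use the forecast $q_t$ as long as $\|(e_1,\dots,e_t,0,\dots)\|\le1$, and $p_t$ from the first period in which this fails. This is well defined because $e_t$ is known before period $t$.

The errors of $P$ relative to $Q'$ have norm at most 1, $Q'$-almost surely. So $P$ almost weakly merges with $Q'$ and is rejected with $Q'$-probability at most $\varepsilon$. The measures $Q$ and $Q'$ agree on subsets of $\{\|e\|\le1\}$. Hence the test tolerates $\{\|e\|\le1\}$ with probability $1-\varepsilon$, and Proposition 1(a) applies. ∎
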